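# Just-in-Time Utility Elicitation: Under Log-Concave Priors, Coverability Replaces the Number of Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that advises a person must learn enough of her utility function to act well, and she will answer only so many questions. We ask how many standard gamble questions suffice when they can be posed while a sequential decision problem is being carried out. The decision tree and the prior are known, and answers are exact. Three parameters describe the tree: the largest number $H$ of decisions on a path, their largest total log-branching $L$, and the coverability $C$, which measures how far the decisions can steer the outcome.

For every Gaussian prior with variances at most one, with real split points allowed, $24\,CHL/\epsilon^2$ questions on average give expected loss at most $\epsilon$. For bounded $C$ this is optimal in the worst case up to a constant. The rule that achieves it is not known to be efficient, and a polynomial-time rule needs another factor of $O(H)$. For every log-concave prior on the unit cube, $O(C^2HL^4/\epsilon^4)$ questions suffice. A mixture of $K$ such priors costs a further factor of $O(K\log(2K)/\epsilon^2)$.

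The number of outcomes does not appear in these bounds. Both the timing of the questions and the shape of the prior are essential. With $C=2$, an interview held in advance can need a number of questions linear in the number of outcomes, and an arbitrary prior can force a number exponential in $L$.

## Introduction

Choosing well on someone's behalf requires knowing what she values. Realistic decision models distinguish far more outcomes than anyone can be asked about. Chajewska, Koller & Parr (2000) responded with two ideas. The first is to treat the utility function as a random variable with a known prior. The second is to let the analysis of the decision problem direct the interview. In their experiments, a handful of questions sufficed for a model with 108 outcomes. They did not prove a bound on the length of the interview.

The underlying question is whether the length of an interview can be made independent of the size of the outcome space. In their protocol, where the interview ends before the first decision is taken, it cannot (Theorem 7). A complete strategy must provide for every contingency, and each contingency may need its own questions.

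Only one contingency occurs, however. We therefore allow questions to be asked just before each decision. This is not a complete solution by itself. An early decision depends on the value of later ones, and these depend on the utilities of very many outcomes that will never occur. Sparse sampling (Kearns, Mansour & Ng 2002) can estimate such values for any utility function, but its cost is exponential in the number of decisions. We show that, for the priors used in utility elicitation, the exponential disappears.

The table summarizes our upper bounds on the expected number of questions needed for expected loss $\epsilon$. They hold for every known finite decision tree, given exact answers and a known prior.

| Prior | Questions | Result |
|---|---|---|
| Gaussian, variances at most 1, real split points | $24\,CHL/\epsilon^2$ | Theorem 1 |
| Log-concave on $[0,1]^m$ | $O(C^2HL^4/\epsilon^4)$ | Theorem 2 |
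| Mixture of $K$ log-concave priors on $[0,1]^m$ | $O(K\log(2K)\,C^2HL^4/\epsilon^6)$ | Theorem 3 |

The last row contains the prior class of Chajewska, Koller & Parr, mixtures of Gaussians cut off to the unit cube, with arbitrary correlations. Theorems 4–6 show that the factor $HL/\epsilon^2$ in the first row is necessary, and that the exponents of $C$ in the first row and of $K$ in the last cannot be lowered.

The main tool is a maximal inequality for sequential decisions (Proposition 4). Classically, choosing among $N$ strategies whose values have posterior variance $1/\kappa$ loses at most $\sqrt{2\ln N/\kappa}$. In a decision tree, $\ln N$ can be proportional to the number of nodes. We show that if a suitable variance bound is restored before each decision, then $\ln N$ can be replaced by $L$, which counts only the choices along one path.

## Decision models

A decision problem is a finite tree with chance nodes, decision nodes and leaves. Influence diagrams and finite-horizon Markov decision processes with terminal utilities unfold into such trees. Each leaf is labeled by one of $m$ outcomes, and different leaves may share an outcome. A chance node moves to its child $a$ with known probability $q_a$, independently of the user's utilities. A decision node $v$ has $A(v)\ge2$ children.

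We write $H\ge1$ for the largest number of decision nodes on a path. We write $L$ for the largest value of $\sum\ln A(v)$ over the decision nodes of a path. In an influence diagram, $e^L$ is the number of action sequences.

A *strategy* $\pi$ picks a child at every decision node. Let $P_v^\pi$ be the distribution of the outcome when $\pi$ is followed from $v$. For a utility vector $u$, the expectimax value of $v$ is
$$V_v(u)=\max_\pi P_v^\pi\cdot u .$$
Define
$$r_v(o)=\max_\pi P^\pi_v(o),\qquad C(v)=\sum_o r_v(o).$$
The *coverability* of the problem is $C=C(\text{root})$. The name is from Xie et al. (2023). We always have $1\le C\le\min(m,e^L)$, and $C$ is often far below both.

For example, consider sequential diagnosis. The patient's state $x$ has a fixed distribution. We choose tests that reveal information about $x$, and then one of $t$ treatments $b$. The result $y$ has distribution $p(y\mid x,b)$, and the outcome is $(x,b,y)$. No strategy gives this outcome probability above $p(x)p(y\mid x,b)$. Hence $C\le t$, however many states and tests there are. If the outcome also records the number of tests taken, then $C\le t(H+1)$.

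For a vector $d$ that vanishes wherever $r_v$ does, put
$$\|d\|_v^2=\sum_{o:\,r_v(o)>0}\frac{d(o)^2}{r_v(o)} .$$

**Proposition 1:**

(a) *At a leaf, $r_v$ is the indicator of its outcome. At a chance node, $r_v=\sum_aq_ar_a$. At a decision node, $r_v=\max_ar_a$ coordinatewise.*

(b) *$\|P_v^\pi\|_v\le1$ for every strategy $\pi$.*

(c) *However the decisions are made, $C(v)$ is a supermartingale along the realized path. In particular, the expected sum of $C(v)$ over the decision nodes visited is at most $HC$.*

**Proof:** Part (a) is expectimax for the utility that equals 1 on $o$ and 0 elsewhere. Part (b) holds because $P_v^\pi\le r_v$ and $P_v^\pi$ sums to one. By (a), $C(v)$ cannot increase at a decision and keeps its mean at a chance move. Optional stopping at each of the at most $H$ decisions gives (c). ∎

## Utilities

The user's utility vector $\mathbf U=(U_o)$ is drawn from a known prior. A *question* names an outcome $o$ and a split point $s$, and the user tells us whether $U_o>s$. For $s\in[0,1]$, this is the standard gamble between $o$ and a lottery over the best and worst anchors. When the prior is an untruncated Gaussian, we allow any real $s$.

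An *agent* walks down the tree, makes the decisions, and may ask questions at any time. It may randomize. If it ends at the outcome $O$, its *loss* is
$$\mathbb E\,[V_{\rm root}(\mathbf U)-U_O].$$
This is the expected utility loss relative to the best strategy for the user's true utilities. Both the loss and the number of questions are averaged over the prior, the chance moves and the agent's coins. Throughout, $0<\epsilon\le1$.

Let $a(v)$ be the child that the agent chooses at $v$. Since $V_v$ keeps its mean at chance moves, telescoping gives
$$\text{loss}=\mathbb E\sum_{v\text{ a visited decision node}}\big[V_v(\mathbf U)-V_{a(v)}(\mathbf U)\big].\tag{1}$$

## The algorithm

In this section the prior is $N(\mu,\Sigma)$ with $\Sigma_{oo}\le1$ for every $o$. The covariance is otherwise arbitrary and may be singular. The algorithm has a precision parameter $\kappa\ge1$. At each decision node $v$ it takes three steps.

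- It selects a list of $\lceil3\kappa C(v)\rceil$ outcomes.
- It obtains a noisy Gaussian reading of each, using a few questions per reading.
- It updates its Gaussian belief and chooses a child, taking into account that more readings will follow.

### Gaussian readings from standard gambles

Conditioning a Gaussian on $U_o>s$ destroys Gaussianity. We avoid this with dithered quantization, a known device (Wilson 2000; Agustsson & Theis 2020). A *reading* of $o$ is the value $U_o+W$, where $W$ is a fresh standard normal variable.

**Proposition 2:** *Suppose that, given the agent's retained information, $U_o$ has variance at most 1. Then an exact reading of $o$ can be obtained with fewer than 3 questions on average.*

**Proof:** Let $\rho$ be the length of a three-dimensional standard Gaussian vector. Place a grid of spacing $2\rho$ on the line, with a uniformly random offset. Report the midpoint $Y$ of the cell that contains $U_o$.

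Given $\mathbf U$ and $\rho$, the error $Y-U_o$ is uniform on $[-\rho,\rho]$. This is also the law of one coordinate of a uniform point on the sphere of radius $\rho$. So $Y-U_o$ is standard normal and independent of $\mathbf U$.

To find the cell, start from the cell that contains the current mean of $U_o$ and ask about grid points, moving outward. The number of questions is at most 2 plus the number of grid points between the mean and $U_o$. Its expectation is at most $2+\mathbb E[1/(2\rho)]=2+1/\sqrt{2\pi}<3$. ∎

The agent keeps $Y$ and discards the grid and the individual answers. Its posterior is then exactly Gaussian.

### Choosing the next question

We want the readings at $v$ to reduce the variance of every strategy available from $v$ at once. The next argument is a form of the lower barrier method of Batson, Spielman & Srivastava (2012). Dimension-free versions of that method appear in Cohen, Nelson & Woodruff (2016).

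**Proposition 3:** *Let the current covariance $S$ have diagonal entries at most 1. From $S$ and $r_v$ we can compute a list of $n=\lceil3\kappa C(v)\rceil$ outcomes, with repetitions allowed, such that the covariance $S'$ after reading them satisfies*
$$d^\top S'd\le\|d\|_v^2/\kappa\quad\text{for all } d \text{ supported where } r_v>0.\tag{2}$$

**Proof:** Write $S=GG^\top$, and let $g_o$ be the rows of $G$, so that $|g_o|\le1$. After reading $o_1,\dots,o_n$, the covariance is
$$S'=GN^{-1}G^\top,\qquad N=I+\sum_jg_{o_j}g_{o_j}^\top .$$
Let $M=\sum_o r_v(o)g_og_o^\top/C(v)$, which has trace at most 1. We choose the outcomes one at a time so that
$$X_j=I+\sum_{i\le j}g_{o_i}g_{o_i}^\top-\frac j3M$$
stays positive definite, with $\operatorname{tr}(MX_j^{-1})\le1$. This holds for $j=0$.

Suppose it holds for $X=X_j$. Then $M\preceq X$, so $Y=X-M/3$ satisfies $\frac23X\preceq Y\preceq X$. Put $\tau=\operatorname{tr}(MY^{-1}MY^{-1})$. Passing from $X$ to $Y$ raises the potential by
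$$\operatorname{tr}(MY^{-1})-\operatorname{tr}(MX^{-1})=\tfrac13\operatorname{tr}(MX^{-1}MY^{-1})\le\tau/3 .$$
By the Sherman–Morrison formula, adding $g_og_o^\top$ to $Y$ lowers it by
$$\frac{g_o^\top Y^{-1}MY^{-1}g_o}{1+g_o^\top Y^{-1}g_o}.$$
Draw $o$ from $r_v/C(v)$. The numerator has mean $\tau$, and the denominator has mean $1+\operatorname{tr}(MY^{-1})\le5/2$. So some $o$ lowers the potential by at least $2\tau/5\ge\tau/3$. We take it as $o_{j+1}$.

At the end, $N\succeq(n/3)M\succeq\kappa\sum_or_v(o)g_og_o^\top$. Therefore
$$d^\top S'd=\max_z\big[2d\cdot Gz-z^\top Nz\big]\le\max_y\Big[2d\cdot y-\kappa\sum_or_v(o)y_o^2\Big]=\|d\|_v^2/\kappa.\qquad∎$$

The list does not depend on the values of earlier readings. So the covariance $S_v$ held by the agent when it decides at $v$ is a function of $v$ alone.

### Decisions under utility uncertainty

Given this schedule of readings, the posterior mean is a Gaussian martingale along the path. The agent can choose its actions by backward induction on the node and the posterior mean. Bounding each term of (1) separately would let errors add up over the $H$ decisions. The next proposition does better.

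The proof interpolates between our agent and one that knows $\mathbf U$, in the manner of Guerra (2003), and smooths the maximum as in Chatterjee (2005). What makes it work here is that $\|\cdot\|_v^2$ gives all the decisions on a path a single shared budget.

**Proposition 4:** *Suppose that $S_v$ satisfies (2) at every decision node $v$. Then the agent that acts by backward induction has loss at most $\sqrt{2L/\kappa}$.*

**Proof:** For any node $v$, let $\widehat S_v$ be the matrix $S_w$ of its nearest decision node $w$ strictly above it. If there is no such node, let $\widehat S_v=0$. For a decision node $v$ and $s\in[0,1]$, define
$$T_v(s)=\begin{cases}\Sigma-sS_v&\text{if no decision node lies above }v,\\ s(\widehat S_v-S_v)&\text{otherwise.}\end{cases}$$
These matrices are positive semidefinite, because readings only reduce the covariance. In both cases, $T_v'(s)=\widehat S_v-S_v$.

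For $\lambda>0$, define functions $F_v(x,s)$ of $x\in\mathbb R^m$ from the leaves upward. At a leaf with outcome $o$, let $F_v=x_o$. At a chance node, let $F_v=\sum_aq_aF_a$. At a decision node, let
$$G_v=\lambda\ln\sum_ae^{F_a/\lambda},\qquad F_v(x,s)=\mathbb E\,G_v(x+\xi,s),\quad\xi\sim N(0,T_v(s)).$$
Let $F_v^0$ be defined in the same way, with the maximum in place of the soft maximum. By induction,
$$F^0_{\rm root}\le F_{\rm root}\le F^0_{\rm root}+\lambda L.\tag{3}$$

At $s=1$, the matrix $T_v$ is the covariance of the change in the posterior mean at $v$. So $F^0_{\rm root}(\mu,1)$ is our agent's expected utility. At $s=0$, all of $\mathbf U$ is revealed at the first decision. So $F^0_{\rm root}(\mu,0)=\mathbb EV_{\rm root}(\mathbf U)$.

For $\lambda>0$, the functions $F_v$ are smooth in $x$ with bounded derivatives. The gradient $P_v=\nabla_xF_v$ is a probability vector supported where $r_v>0$. Put
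$$D_v=\partial_sF_v-\tfrac12\operatorname{tr}(\widehat S_v\nabla^2F_v).$$
We claim that, for all $x$ and $s$,
$$2\lambda\kappa\,D_v\ \ge\ \|P_v\|_v^2-1.\tag{4}$$

At a leaf, both sides are zero.

At a chance node, the children have the same $\widehat S$ as $v$, so $D_v=\sum_aq_aD_a$. Since $r_v=\sum_aq_ar_a$, the Cauchy–Schwarz inequality, applied to each outcome, gives
$$\sum_aq_a\|P_a\|_a^2\ge\Big\|\sum_aq_aP_a\Big\|_v^2 .$$
So (4) passes from the children to $v$.

At a decision node, the Gaussian interpolation formula gives
$$\partial_sF_v=\mathbb E\big[\partial_sG_v+\tfrac12\operatorname{tr}\big((\widehat S_v-S_v)\nabla^2G_v\big)\big].$$
Here and below, functions inside the expectation are evaluated at $x+\xi$. Let $p_a\propto e^{F_a/\lambda}$ be the soft-maximum weights, and let $\bar P=\sum_ap_aP_a$. Then $\partial_sG_v=\sum_ap_a\partial_sF_a$, and
$$\nabla^2G_v=\sum_ap_a\nabla^2F_a+\frac1\lambda\sum_ap_a(P_a-\bar P)(P_a-\bar P)^\top .$$
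Each child has $\widehat S_a=S_v$. Consequently
$$D_v=\mathbb E\sum_ap_a\Big[D_a-\frac1{2\lambda}(P_a-\bar P)^\top S_v(P_a-\bar P)\Big].$$
Now apply (2), the inductive hypothesis, and the inequality $\|P_a\|_a\ge\|P_a\|_v$, which holds because $r_a\le r_v$. We get
$$2\lambda\kappa\,D_v\ \ge\ \mathbb E\sum_ap_a\big[\|P_a\|_v^2-\|P_a-\bar P\|_v^2\big]-1\ =\ \mathbb E\|\bar P\|_v^2-1 .$$
Since $P_v=\mathbb E\bar P$, Jensen's inequality completes the proof of (4).

At the root, $\widehat S=0$, so (4) gives $\partial_sF_{\rm root}\ge-1/(2\lambda\kappa)$. Integrating over $s$ and using (3), the loss is at most $\lambda L+1/(2\lambda\kappa)$. Take $\lambda=(2L\kappa)^{-1/2}$. ∎

### The number of questions

**Theorem 1:** *Consider any decision tree and any Gaussian prior with variances at most 1, with real split points allowed.*

(a) *Some agent has loss at most $\epsilon$ and asks at most $24\,CHL/\epsilon^2$ questions on average.*

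(b) *Some agent has loss at most $\epsilon$, asks at most $192\,CH^2L/\epsilon^2$ questions on average, and uses an expected number of arithmetic operations and random draws polynomial in $m$, $1/\epsilon$ and the size of the tree.*

**Proof:** For $\kappa\ge1$, the agent takes at most $4\kappa C(v)$ readings at $v$. By Propositions 1(c) and 2, it asks at most $12\kappa HC$ questions on average. For (a), take $\kappa=2L/\epsilon^2$ and apply Proposition 4.

For (b), use the same readings but decide by posterior sampling. At $v$, draw $\tilde{\mathbf U}$ from the posterior and choose a child $a$ that maximizes $V_a(\tilde{\mathbf U})$. The term of (1) at $v$ is then at most
$$\max_a\big[V_a(\mathbf U)-V_a(\tilde{\mathbf U})\big]+\max_a\big[V_a(\tilde{\mathbf U})-V_a(\mathbf U)\big].\tag{5}$$
By (2) and Proposition 1(b), each $V_a$ is a $\kappa^{-1/2}$-Lipschitz function of a standard Gaussian vector that generates the posterior. By Gaussian concentration, each difference in (5) is centered and sub-Gaussian with variance proxy $2/\kappa$. So (5) has mean at most $4\sqrt{\ln A(v)/\kappa}$. Summing along the path and using Cauchy–Schwarz, the loss is at most $4\sqrt{HL/\kappa}$. Take $\kappa=16HL/\epsilon^2$. ∎

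## Beyond Gaussian priors

Utilities normalized by anchors lie in $[0,1]$, and populations contain distinct groups. We now treat both features. From here on, our agents use only split points in $[0,1]$ and condition on the answers exactly.

### Log-concave priors

Log-concave priors on $[0,1]^m$ include truncated Gaussians and uniform distributions on polytopes. We allow priors supported on an affine subspace, so structured utilities with log-concave parameters are covered too. An answer restricts the prior to a half-space, so every posterior is log-concave.

We use one published result. Lee & Vempala (2024) proved that a log-concave distribution with covariance $\Gamma$ has Cheeger constant at least a universal multiple of $(\operatorname{tr}\Gamma^2)^{-1/4}$. By the standard passage from isoperimetry to concentration (Gromov & Milman 1983), there is a universal constant $c_0$ with the following property. For every log-concave vector $Z$ with covariance $\Gamma\ne0$ and every 1-Lipschitz function $f$,
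$$\mathbb E\exp\frac{|f(Z)-\mathbb Ef(Z)|}{c_0(\operatorname{tr}\Gamma^2)^{1/4}}\le2.\tag{6}$$
The dimension does not appear in (6).

The agent has a parameter $N\ge1$. At a decision node $v$ it proceeds as follows.

- It draws $j$ uniformly from $\{0,\dots,n_v-1\}$, where $n_v=\lceil NC(v)\rceil$.
- It asks $j$ independent random questions, with $o$ drawn from $r_v/C(v)$ and $s$ uniform on $[0,1]$.
- It draws one utility function from the posterior and takes the action that is optimal for it.

Apart from drawing the sample, its work is polynomial in the size of the tree, $m$ and $N$.

Fix $v$ and the history before it. Let $Z_o=\sqrt{r_v(o)}\,U_o$, and let $\Gamma_j$ be the posterior covariance of $Z$ after $j$ questions at $v$. The following is a weighted form of the pinning lemma (Montanari 2008; Raghavendra & Tan 2012).

**Proposition 5:** *For the random index $j$, we have $\mathbb E\operatorname{tr}\Gamma_j^2\le C(v)/(16N)$.*

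**Proof:** Condition on the first $j$ answers and on the next outcome $o$. The next answer $Y=\mathbf 1\{U_o>s\}$ satisfies $\mathbb E[Y\mid\mathbf U]=U_o$ and $\operatorname{Var}Y\le1/4$. Hence
$$\operatorname{Cov}(Z,Y)=\Gamma_je_o/\sqrt{r_v(o)},$$
where $e_o$ is the unit vector of $o$. Linear regression on $Y$ reduces the mean squared error of $Z$ by at least $4|\Gamma_je_o|^2/r_v(o)$. Conditioning on $(s,Y)$ does at least as well. Averaging over $o$,
$$\mathbb E\operatorname{tr}\Gamma_{j+1}\le\mathbb E\operatorname{tr}\Gamma_j-\frac4{C(v)}\,\mathbb E\operatorname{tr}\Gamma_j^2 .$$
Since $\operatorname{tr}\Gamma_0\le C(v)/4$, summing gives $\sum_{j<n_v}\mathbb E\operatorname{tr}\Gamma_j^2\le C(v)^2/16$. Divide by $n_v$. ∎

**Theorem 2:** *For every decision tree and every log-concave prior on $[0,1]^m$, this agent, with a suitable $N$, has loss at most $\epsilon$ and asks $O(C^2HL^4/\epsilon^4)$ questions on average. The implied constant is universal.*

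**Proof:** Let $a$ be a child of $v$. By Proposition 1(b) and Cauchy–Schwarz, $V_a$ is a 1-Lipschitz function of $Z$. Under the posterior, (6) gives
$$\mathbb E\max_a|V_a-\mathbb EV_a|\le c_0(\operatorname{tr}\Gamma_j^2)^{1/4}\ln(2A(v)).$$
(If $\Gamma_j=0$, the left side is zero.) The expectation of (5) is at most four times this. By Proposition 5 and Jensen's inequality, the expected term of (1) at $v$ is at most
$$4c_0\,(C(v)/N)^{1/4}\ln A(v).$$

Let $C^*$ be the largest value of $C(v)$ on the path. By Proposition 1(c), $\Pr(C^*\ge t)\le C/t$, and so $\mathbb E(C^*)^{1/4}\le\frac43C^{1/4}$. The loss is therefore at most $6c_0L(C/N)^{1/4}$. This is at most $\epsilon$ for some $N=O(CL^4/\epsilon^4)$.

The agent asks at most $NC(v)$ questions at $v$, hence at most $NHC$ on average. ∎

### Mixtures

For a mixture, we do not try to identify the user's component. We rehearse the agent of each component and keep the one that serves her best.

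**Theorem 3:** *For every decision tree and every mixture of $K$ log-concave priors on $[0,1]^m$, some agent has loss at most $\epsilon$ and asks $O(K\log(2K)\,C^2HL^4/\epsilon^6)$ questions on average. It needs to know the components but not their weights.*

**Proof:** Let agent $k$ be the agent of Theorem 2 for component $k$ and loss $\epsilon/2$. If it receives answers that are impossible under its component, it picks actions arbitrarily. By Proposition 1(c), its bound on the expected number of questions holds for every fixed utility vector $u$. Let $J_k(u)$ be its expected utility for $u$.

To *rehearse* agent $k$, we simulate the chance moves ourselves and put its questions to the real user. At the final outcome, we ask one more question with a uniform split point. Given $u$, the last answer is a Bernoulli variable with mean $J_k(u)$, and different rehearsals are independent.

Rehearse each agent $n=\lceil8\ln(2K)/\epsilon^2\rceil$ times. Then run the agent $\hat k$ with the best average afresh on the real problem. By Hoeffding's lemma, for every $u$,
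$$\max_kJ_k(u)-\mathbb EJ_{\hat k}(u)\le2\sqrt{\ln(2K)/(2n)}\le\epsilon/2 .$$
Given that the user comes from component $k$, we have $\mathbb E[V_{\rm root}(\mathbf U)-J_k(\mathbf U)]\le\epsilon/2$. Adding the two bounds gives the loss. There are $Kn+1$ runs in all. ∎

## Lower bounds

In this section, $Q$ is an agent's expected number of questions. We strengthen the agent by revealing the exact value $U_o$ whenever it asks about $o$.

### The Gaussian rate

**Theorem 4:** *Let $H,J\ge1$ be integers and let $\epsilon\le1/10$. There are a tree with $H$ decisions, $L=HJ\ln2$ and $C\le16$, and a Gaussian prior with variances at most 1, for which loss at most $\epsilon$ requires $Q\ge HL/(600\,\epsilon^2)$.*

**Proof:** Put $M=HJ$, $\beta=M^{-1/2}$ and $c=5\epsilon$. Let $R$ be a large integer.

*The tree.* In round $t=1,\dots,H$, nature draws a uniform label $z_t\in\{1,\dots,R\}$. The agent then chooses $a_t\in\{\pm1\}^J$. Nature then draws bits $y_{t1},\dots,y_{tJ}\in\{\pm1\}$, one at a time.

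We maintain a product $\Lambda$, initially 1. If $\Lambda<8$, the next bit is *live*: it has mean $\beta a_{tj}$, and $\Lambda$ is multiplied by $1+\beta a_{tj}y_{tj}$. Otherwise the bit has mean zero and $\Lambda$ is unchanged. After round $H$, nature draws one more uniform label. The outcome consists of all the labels and bits.

Under any strategy, the probability of an outcome is $\Lambda/m\le16/m$, so $C\le16$. Also, the final product has mean at most $(1+\beta^2)^M\le e$. So each bit is live with probability at least $1-e/8$.

*The prior.* Let $w_t$ denote the sequence of labels and bits up to and including $z_t$. For every possible such sequence $w$ and every $j$, take an independent standard normal $g_{wj}$. Let
$$U_o=\frac c{\sqrt M}\sum_{t,j}g_{w_tj}\,y_{tj}+\xi_o,$$
where the $\xi_o$ are independent $N(0,1/2)$ variables. The variance of $U_o$ is at most $3/4$. The strategy $a_{tj}=\operatorname{sign}g_{w_tj}$ shows that
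$$\mathbb EV_{\rm root}\ge c\sqrt{2/\pi}\,(1-e/8)\ge c/2 .$$

*The agent.* Suppose that $Q\le HM/(32c^2)$. All $o(1)$ terms below tend to zero as $R\to\infty$, uniformly over such agents.

The last label averages $R$ of the variables $\xi_o$ after all decisions have been made. So $\mathbb E\xi_O=O(\sqrt{\ln m/R})=o(1)$.

Let $\hat g_{tj}$ be the conditional mean of $g_{w_tj}$, given the agent's information at decision $t$ and all the other $g$ variables. Given this information, $a_{tj}$ and the event that the bit is live are independent of $g_{w_tj}$. The agent's expected utility is therefore at most
$$\frac cM\sum_{t,j}\mathbb E|\hat g_{tj}|+o(1).$$

Call round $t$ *fresh* if no outcome asked about before $z_t$ was drawn extends $w_t$. A round fails to be fresh with probability at most $Q/R$. By Cauchy–Schwarz, that event contributes $O(\sqrt{Q\ln m/R})=o(1)$ to $\mathbb E|\hat g_{tj}|$.

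In a fresh round, $g_{w_tj}$ is still standard normal when $z_t$ is drawn. Let $N_t$ be the number of questions between that draw and decision $t$. Each raises the posterior precision of $g_{w_tj}$ by at most $2c^2/M$. So its posterior variance is at least $1-2c^2N_t/M$, and
$$\mathbb E[\hat g_{tj}^2;\ \text{fresh}]\le2c^2\,\mathbb EN_t/M .$$
Since $\sum_t\mathbb EN_t\le Q$, the agent's expected utility is at most
$$\frac{c^2}H\sum_t\sqrt{2\,\mathbb EN_t/M}+o(1)\ \le\ c^2\sqrt{\frac{2Q}{HM}}+o(1)\ \le\ \frac c4+o(1).$$
For large $R$, the loss exceeds $c/5=\epsilon$. Hence $Q>HM/(800\epsilon^2)\ge HL/(600\epsilon^2)$. ∎

**Theorem 5:** *Consider a single decision among $C$ outcomes with independent standard normal utilities. For fixed $\epsilon$ and $C\to\infty$, loss at most $\epsilon$ requires $Q\ge C^{1-o(1)}$.*

**Proof:** Count the chosen outcome as asked. By Wald's identity, the sum of $e^{\theta U_o}$ over the asked outcomes has mean at most $(Q+1)e^{\theta^2/2}$. Jensen's inequality, with the best $\theta>0$, gives $\mathbb EU_O\le\sqrt{2\ln(Q+1)}$. On the other hand, $\mathbb E\max_oU_o=(1-o(1))\sqrt{2\ln C}$. ∎

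### The role of the prior

**Theorem 6:** *For every $K\ge20$, there are a tree with $C=2$, $H=2$ and $L=\ln(2K)$, and a mixture of $K$ log-concave priors on $[0,1]^m$, for which loss at most $1/10$ requires $Q>K/200$.*

Thus Theorem 3 is optimal in $K$ up to the logarithm. It also follows that arbitrary priors can require $\Omega(e^L)$ questions.

**Proof:** Let $q=100K$ and $n=\lfloor K/10\rfloor$. The free product of $K$ cyclic groups of order $q$ is residually finite (Gruenberg 1957). So it has a finite quotient $X$ in which no nonempty reduced word with at most $n$ syllables equals the identity. The cosets of the $k$th cyclic subgroup partition $X$ into *$k$-blocks* of size $q$.

A cycle that alternates between points and blocks and passes through at most $n$ points would give such a word. This has two consequences.

- Blocks of different types share at most one point.
- Given at most $n$ points, at most $n-1$ blocks contain two or more of them, because those blocks and the points form a forest.

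The problem is one of diagnosis. The agent chooses a test $j\in\{1,\dots,K\}$. It learns the $j$-block of a uniform state $x\in X$, and then chooses a treatment $b\in\{\pm1\}$. The outcome is $(x,b)$, so $C=2$.

For the prior, draw $k$ uniformly. Give each $k$-block an independent $\theta$, uniform on $[-\frac12,\frac12]$. Let $U_{(x,b)}=\frac12+b\theta$, using the $\theta$ of the $k$-block of $x$. Given $k$, this prior is log-concave. Taking test $k$ shows that $\mathbb EV_{\rm root}\ge3/4$.

After a test $j\ne k$, no rule for choosing treatments earns more than $\frac12+\Delta_j$. Here $\Delta_j$ is the average, over the $j$-blocks, of the absolute value of the mean of $\theta$ on the block. Each such mean involves $q$ independent terms, so $\mathbb E\Delta_j^2\le1/(12q)$. Therefore
$$\mathbb E\max_{j\ne k}\Delta_j\le\sqrt{K/(12q)}<0.03 .$$

Suppose that $Q\le K/200$. Then the agent asks more than $n$ questions with probability at most $1/10$. Compare its run with a null run, in which every point has its own independent $\theta$. The two runs can be coupled to agree until two distinct asked points lie in one $k$-block.

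The null run is independent of $k$. Its first $n$ questions produce such a pair for at most $n-1$ values of $k$, and its choice of test accounts for one more value. So the real agent chooses test $k$ with probability at most $1/10+n/K\le1/5$. Its expected utility is at most $\frac12+\frac1{10}+0.03$, and its loss exceeds $1/10$. ∎

### The role of timing

**Theorem 7:** *For every even $m$, there is a tree with $m$ outcomes, $C=2$ and $H=1$ with the following property. Under independent uniform utilities, an agent that asks all its questions in advance needs $Q\ge m/4$ to achieve loss at most $1/12$.*

**Proof:** Nature picks one of $m/2$ disjoint pairs of outcomes uniformly, and the agent picks a member of the pair. With probability at least $1-2Q/m$, neither member was asked about. The conditional loss is then $\frac23-\frac12=\frac16$. ∎

## Related work

Our model of questions, priors and loss is that of Chajewska, Koller & Parr (2000), except that questions may be asked during execution. Boutilier (2002) cast non-myopic elicitation as a partially observable Markov decision process. Braziunas & Boutilier (2005) exploited additive structure in the utility function. These papers give methods for choosing questions, and do not bound their number in the way we do.

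Asking during execution is not a new idea. Cohn, Durfee & Singh (2011) studied query selection by an agent that is already acting. Shah et al. (2020) gave examples in which it pays to postpone a question until it becomes relevant. We know of no earlier bound for this setting that is polynomial in the coverability and the number of decisions and free of the number of outcomes.

The closest quantitative results come from Monte Carlo planning, since a question with a uniform split point is a Bernoulli sample of a utility. Sparse sampling (Kearns, Mansour & Ng 2002) and its refinements (Grill, Valko & Munos 2016; Beck et al. 2023) need no prior and do not depend on the number of states. Their worst-case cost is exponential in the effective horizon. Theorem 6 shows that small coverability alone does not remove an exponential dependence on $L$. Chen & Goldberg (2018) avoid exponential dependence on the horizon for the special case of optimal stopping.

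Coverability was introduced by Xie et al. (2023) for reinforcement learning, where it is combined with a restricted class of value functions. Here, concentration of the prior takes the place of that restriction.

## Conclusion and extensions

We have shown that, for a known tree, exact answers and a known Gaussian or log-concave prior, an agent that asks as it acts needs only polynomially many standard gambles in $C$, $L$ and $1/\epsilon$. For Gaussian priors and bounded coverability, the worst-case number is $\Theta(HL/\epsilon^2)$. Mixtures on the unit cube cost a factor that is nearly linear in the number of components, and a linear factor is unavoidable.

Several gaps remain. Our lower bounds treat $C$ and $HL/\epsilon^2$ separately, so we do not know whether their product is necessary. We do not know whether the rate of Theorem 1(a) can be reached in polynomial time, or for all log-concave priors.

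Our guarantees are averages over users and worst cases over problems, and the constants are too large to help on a model with about a hundred outcomes. In practice, one would want to combine them with value of information, so that easy cases end sooner. It also remains to determine how large a database is needed to learn a prior good enough for such interviews.

## References

Agustsson, E., and Theis, L. 2020. Universally quantized neural compression. In *Proc. NeurIPS*.

Batson, J., Spielman, D. A., and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing* 41(6):1704–1721.

Beck, C., Jentzen, A., Kleinberg, K., and Kruse, T. 2023. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

Boutilier, C. 2002. A POMDP formulation of preference elicitation problems. In *Proc. AAAI-02*, 239–246.

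Braziunas, D., and Boutilier, C. 2005. Local utility elicitation in GAI models. In *Proc. UAI-05*.

Chajewska, U., Koller, D., and Parr, R. 2000. Making rational decisions using adaptive utility elicitation. In *Proc. AAAI-00*, 363–369.

Chatterjee, S. 2005. An error bound in the Sudakov–Fernique inequality. arXiv preprint.

Chen, Y., and Goldberg, D. A. 2018. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Cohen, M. B., Nelson, J., and Woodruff, D. P. 2016. Optimal approximate matrix product in terms of stable rank. In *Proc. ICALP*.

Cohn, R., Durfee, E., and Singh, S. 2011. Comparing action-query strategies in semi-autonomous agents. In *Proc. AAAI-11*.

Grill, J.-B., Valko, M., and Munos, R. 2016. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. In *Proc. NIPS*.

Gromov, M., and Milman, V. D. 1983. A topological application of the isoperimetric inequality. *American Journal of Mathematics* 105(4):843–854.

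Gruenberg, K. W. 1957. Residual properties of infinite soluble groups. *Proceedings of the London Mathematical Society* 7:29–62.

Guerra, F. 2003. Broken replica symmetry bounds in the mean field spin glass model. *Communications in Mathematical Physics* 233:1–12.

Kearns, M., Mansour, Y., and Ng, A. Y. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49:193–208.

Lee, Y. T., and Vempala, S. S. 2024. Eldan's stochastic localization and the KLS conjecture: Isoperimetry, concentration and mixing. *Annals of Mathematics* 199(3):1043–1092.

Montanari, A. 2008. Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19(4):385–403.

Raghavendra, P., and Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*.

Shah, R., et al. 2020. Benefits of assistance over reward learning. In *NeurIPS Workshop on Cooperative AI*.

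Wilson, D. B. 2000. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Institute Communications 26.

Xie, T., Foster, D. J., Bai, Y., Jiang, N., and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. In *Proc. ICLR*.
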